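# A Square-Root Law for Topic Models of Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the topic model for pairwise comparisons, a user may switch among $K$ shared rankings from one answer to the next. We determine when the resulting data can be reproduced by users who never switch. Suppose a user follows the $k$-th ranking with probability $\theta_k$ and otherwise guesses. Her comparison probabilities are those of independent random utilities if $\sum_k\sqrt{\theta_k}\le1$. We prove that this condition is also necessary, up to an error that vanishes as the number of items grows, for random rankings and more generally under a deterministic spread condition. For a population with $N\ge2$ comparisons per user, we obtain a dichotomy. If the prior shares its moments up to order $N$ with a distribution on the unit ball of $\ell_{1/2}$, perfectly consistent users reproduce the data exactly as long as no user sees an item twice. Otherwise, a number of users independent of the number of items refutes all consistent populations and all mixtures of independent utility models.

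## 1 Introduction

Preference data collected from many people rarely agree with a single ranking. People differ from one another, and one person may apply different criteria at different times. The distinction matters for prediction, since learning a user's type removes only the first kind of uncertainty. It is also hard to observe, because in a large catalog a user seldom meets the same item twice.

Existing models of heterogeneous populations fall into two groups. In the first, each user holds one ranking, or one utility for each item observed through independent noise (Farias et al., 2009; Lu and Boutilier, 2011; Oh and Shah, 2014). In the second, introduced by Ding, Ishwar and Saligrama (2015a) and denoted here by DIS, each user draws afresh from $K$ shared rankings at every comparison. DIS present this as a different account of behavior, and show how to learn the rankings.

We ask whether the difference is visible in the data. **When can a population from the first group, with arbitrarily many types and arbitrary noise distributions, imitate a topic model?** We allow the topic users to guess occasionally, so that the strength of their preferences is a parameter.

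Our first contribution is the answer for one user. The boundary is $\sum_k\sqrt{\theta_k}=1$. Inside it, an imitator draws a topic for each *item* instead of each comparison. A topic then matters only when both items draw it, which squares its probability. The main work is to prove that no other arrangement of utilities does better.

Our second contribution is the answer for a population, together with a test. One consequence resembles a Bell inequality. If the population can be imitated, two answers of a user come from different latent rankings with probability at most $1/8$, and this constant is sharp. Topic models reach $1-1/K$.

## 2 Related Work

With one comparison per user, mixed logit models approximate every distribution over rankings (McFadden and Train, 2000). Our question therefore begins at two comparisons. DIS and their Mallows extension (Ding et al., 2015b) study estimation within the topic model. Psychologists have debated whether cyclic choices reflect a mixture of rankings (Regenwetter et al., 2011; Birnbaum, 2011), using repeated presentations of a few items. Si (2026) tests whether heterogeneity explains aggregate choice rates. Kashaev et al. (2024) use Bell inequalities to test whether two agents choose separately.

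**Relation to nontransitive dice:** The closest work asks which arrays $\Pr(U_i>U_j)$ arise from independent random variables (Suck, 2002; Vuksanovic and Hildebrand, 2020). Trybuła (1961) settled the case of three variables. His inequalities already exclude some topic users, such as an equal mixture of three rankings that contain a Condorcet cycle. They hold, however, whenever all probabilities lie between $0.382$ and $0.618$. We show in Sec. 4 that no inequalities on a bounded number of items can give our threshold. Table 1 compares the results.

*Table 1: Results on representation by independent utilities.*

| Work | Object | Result |
|---|---|---|
| Trybuła (1961) | Three items | Exact region |
| Komisarski (2021) | One cycle of items | Extremal winning probability |
| Turvey (2026) | Law of the full ranking | Dimension of the achievable set |
| This paper | All pairs, mixtures of $K$ spread rankings | Asymptotically exact region, for users and populations |

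**Relation to known techniques:** Placing one ranking in each block of faces is a standard way to turn voters into dice (Bednay and Bozóki, 2013; Ai and Yi, 2026). Our Lemma 1 is its weighted form, and our claim of novelty concerns the converse. The spectrum of the sign kernel is classical, and a related kernel governs random dice (Sah and Sawhney, 2023). We combine singular value bounds as in the theory of weak Schatten classes (Birman and Solomjak, 1987).

Sec. 3 defines the models and constructs the imitators. Sec. 4 states the square-root law. Sec. 5 treats populations, and Sec. 6 computes thresholds for standard priors. The remaining proofs are in the supplementary material.

## 3 Two generative models

There are $Q$ items and $K\ge2$ latent rankings $\sigma^1,\dots,\sigma^K$, where $\sigma^k(i)$ is the position of item $i$. Put
$$S^k_{ij}=\operatorname{sgn}\big(\sigma^k(j)-\sigma^k(i)\big),\qquad A_\theta=\sum_{k=1}^K\theta_kS^k .$$
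A user *has matrix $A$* if she prefers $i$ to $j$ with probability $(1+A_{ij})/2$, independently across comparisons. Each of $M$ independent users makes $N$ comparisons.

In the **topic model**, a user is generated as follows.

1. Draw $\theta\in\mathbb R^K$ with $\|\theta\|_1\le1$ from a prior.
2. Answer with matrix $A_\theta$.

For $\theta$ in the probability simplex $\triangle^K$, this is the model of DIS. Missing mass $1-\|\theta\|_1$ is the probability of guessing, and a negative weight refers to the reversed ranking. A guess is an equal mixture of a ranking and its reverse, so the general case is the DIS model on $2K$ rankings.

In a **utility population**, a user is generated as follows.

1. Draw atomless probability laws $\nu_1,\dots,\nu_Q$ on $\mathbb R$ from an arbitrary joint prior.
2. To compare $i$ and $j$, draw independent utilities from $\nu_i$ and $\nu_j$ and prefer the larger.

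Her matrix is $A_{ij}=h(\nu_i,\nu_j)$, where
$$h(\alpha,\beta)=\iint\operatorname{sgn}(x-y)\,\alpha(dx)\,\beta(dy).$$
We call any such $A$ a **utility matrix**. This class of populations contains all mixtures of Bradley–Terry–Luce models and of Thurstone models with independent noise. It also contains every **consistent population**, in which each user answers from one fixed ranking: put the $\nu_i$ on disjoint intervals.

The pairs are chosen independently of the user. In the *uniform design* they are independent and uniform, as in the simulations of DIS. The *matching design* is the uniform design conditioned on no item appearing twice. Under the uniform design, some item repeats with probability at most $2N^2/Q$.

Define
$$\Omega=\Big\{\theta\in\mathbb R^K:\ \sum_k\sqrt{|\theta_k|}\le1\Big\}.$$

**Lemma 1.** *For any rankings and any $\theta\in\Omega$, $A_\theta$ is a utility matrix.*

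*Proof.* Cut the zone $(k,k+1)$ into $Q$ equal slots. Assign them to the items in the order $\sigma^k$, with the best item highest if $\theta_k\ge0$ and lowest otherwise. With probability $\sqrt{|\theta_k|}$, let the utility of an item be uniform on its slot in zone $k$. With the remaining probability, let it be uniform on $(0,1)$.

All items have the same zone probabilities, so outcomes in different zones cancel in $h(\nu_i,\nu_j)$. The zone $(0,1)$ contributes zero, and zone $k$ contributes $\theta_kS^k_{ij}$. ∎

## 4 A Spectral Perspective

A converse needs a condition on the rankings. If $\sigma^2$ is the reverse of $\sigma^1$, every mixture of the two is a utility matrix by Lemma 1, although the pair is separable in the sense of DIS. We will require that neighbors in one ranking are seldom neighbors in another.

Fix an integer $n\le Q$, let $q=\lfloor Q/n\rfloor$, and retain the items $1,\dots,nq$. Sort them by $\sigma^k$ and cut the list into consecutive *bins* $I_{k,1},\dots,I_{k,n}$ of size $q$. Let
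$$L_n=\max_{k\ne l}\ \frac1{q^2}\sum_{s,t}|I_{k,s}\cap I_{l,t}|^2\ \in[1,n].$$

**Definition 1.** For $0<\varepsilon\le1$, the rankings are *$(n,\varepsilon)$-spread* if
$$n\ge c_0\,L_n\,K^9\,\varepsilon^{-13}\log^4(en),$$
where $c_0$ is the absolute constant fixed in Sec. B.3. For fixed $K$, a sequence of such tuples is *asymptotically spread* if $\sup_n\limsup_{Q\to\infty}L_n<\infty$.

Thus, for every $\varepsilon$, an asymptotically spread sequence is $(n,\varepsilon)$-spread for some fixed $n$ and all large $Q$.

**Proposition 1.**

*(a) Fix $\varepsilon$. If $K\le Q^{1/21}$ rankings are independent and uniform, they are $(\lfloor Q^{0.44}\rfloor,\varepsilon)$-spread with probability tending to one.*

*(b) Let the items have i.i.d. Gaussian factor vectors in $\mathbb R^K$, with positive variances and no two coordinates perfectly correlated. The rankings that sort the coordinates are almost surely asymptotically spread.*

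Sorting latent factors is also how DIS generate rankings in their simulations.

For a $Q\times Q$ matrix $X$, let $C_k(X)$ be the $n\times n$ matrix of its averages over the blocks $I_{k,s}\times I_{k,t}$. Matrix norms without a subscript are operator norms.

**Theorem 1 (square-root law).** *Let the rankings be $(n,\varepsilon)$-spread, and let $\theta\in\mathbb R^K$ satisfy $\sum_k\sqrt{|\theta_k|}\ge1+\varepsilon$. Then every utility matrix $A$ satisfies*
$$\max_k\|C_k(A-A_\theta)\|>\delta:=\frac{\varepsilon}{40K^2}.$$

Since $\|C_k(X)\|\le\|X\|/q$, the entries of $A$ and $A_\theta$ differ by at least $\delta/(2n)$ in root mean square. Together with Lemma 1, the theorem identifies $\Omega$ as the limiting set of users who can be imitated.

The reason is spectral. In the bins of ranking $k$, the matrix $A_\theta$ jumps across the diagonal. The jump produces singular values of size about $2n|\theta_k|/(\pi i)$ over a long range of indices $i$. Independent utilities can produce this slow decay only if a typical bin concentrates probability $\sqrt{|\theta_k|}$ on a few very short intervals. Spread rankings need nearly disjoint concentrations, and each item has total probability one.

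**The law is not local.** Fix $v\ge2$. By the construction of McGarvey (1953), a skew-symmetric $v\times v$ matrix with entries at most $\lambda$ in absolute value is a combination of $v(v-1)$ rankings with weights at most $\lambda/2$ in absolute value. By Lemma 1 it is a utility matrix if $\lambda\le2/v^4$. Now take $K\ge v^4$ and $\theta_k=2/(Kv^4)$. The restriction of $A_\theta$ to any $v$ items is a utility matrix, yet $\sum_k\sqrt{\theta_k}\ge\sqrt2$.

## 5 Algorithm and Analysis

A population may be imitable even when its members are not, because the imitators can have different types. The relevant quantity is
$$\Delta_N=\min_{\pi}\ \max_{g}\ \big|\mathbb E\,g(\theta)-\mathbb E_\pi\,g\big| .$$
Here $\mathbb E$ refers to the prior, $\pi$ ranges over probability measures on $\Omega$, and $g$ ranges over monomials of degree $1,\dots,N$. The minimum exists by compactness.

Assume that $N\ge2$ and that the rankings are $(n,\varepsilon)$-spread. Write $C(X)=(C_1(X),\dots,C_K(X))\in\mathbb R^{Kn^2}$, with the Euclidean norm $\|\cdot\|_2$. Decompose each vector $z$ in this space as
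$$z=C(A_{\hat\theta(z)})+\Pi z,$$
where $\Pi$ projects onto the orthogonal complement of the vectors $C(S^k)$. Sec. C shows that $\hat\theta$ is a well-defined linear map. Put
$$\Gamma=\frac{640K^{5/2}n^2}{\varepsilon},\qquad \zeta=\frac{\Delta_N+1-(1+\varepsilon)^{2N}}{\Gamma^{N+2}} .$$

> **Algorithm 1 (Moment test)**
>
> *Input:* the comparisons, the rankings, the prior, $n$ and $\varepsilon$.
>
> 1. Encode an answer "$i$ over $j$" as $Z=\binom Q2C(e_ie_j^\top-e_je_i^\top)$.
> 2. For a user with answers $Z_1,\dots,Z_N$, compute $\psi_0=16\langle\Pi Z_1,\Pi Z_2\rangle/(\delta\Gamma)^2$.
> 3. For each monomial $g=\theta_{k_1}\cdots\theta_{k_d}$ with $1\le d\le N$, compute $\psi_g=\Gamma^{-N}\prod_{a=1}^d\hat\theta_{k_a}(Z_a)$.
> 4. Average over users. Accept the topic model if the average of $\psi_0$ is within $\zeta$ of $0$, and that of each $\psi_g$ is within $\zeta$ of $\Gamma^{-N}\mathbb Eg(\theta)$.

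**Theorem 2.**

*(a) Suppose $\Delta_N=0$. For any rankings, some utility population has exactly the data distribution of the topic model under every design. Some consistent population has exactly that distribution under every design that repeats no item.*

*(b) Suppose $N\ge2$, the rankings are $(n,\varepsilon)$-spread, and $\zeta>0$. Under the uniform design, the data of one user from any utility population are at total variation distance at least $\zeta$ from the topic model. Under the matching design, the distance is at least $\zeta-2N^2/Q$. Under the uniform design, Algorithm 1 has both error probabilities at most $\eta$ once*
$$M\ge2\zeta^{-2}\log\Big(2\tbinom{K+N}{N}\big/\eta\Big).$$

The next result counts the users needed to establish inconsistency with error probabilities at most $1/3$.

**Corollary 1.** *Fix $K$, $N\ge2$ and the prior. Take known, asymptotically spread rankings and the uniform design, and let $Q\to\infty$.*

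*(a) If $\Delta_N>0$, a bounded number of users distinguishes the topic model from all utility populations.*

*(b) If $\Delta_N=0$, no number of users does so. Distinguishing it from all consistent populations requires at least $Q/(6N^2)$ users, and $O(Q)$ users suffice if $\|\theta\|_1\le\lambda$ for a constant $\lambda<1$.*

## 6 Thresholds for standard priors

The condition $\Delta_N=0$ does not involve the items, and in natural cases it can be solved.

**Corollary 2.**

*(a) If $\theta\ge0$ and $\Delta_2=0$, then $\mathbb E\sum_{k\ne l}\theta_k\theta_l\le1/8$. The constant is attained.*

*(b) Let $\theta=\lambda p$, where $\lambda\in(0,1]$ is fixed and $p\in\triangle^K$ is random. Let $\kappa=\mathbb E\|p\|_2^2$. If $\Delta_2=0$, then*
$$\lambda\le\lambda_*(\kappa):=\max\Big\{\Big(\sum_k\sqrt{u_k}\Big)^{-2}:\ u\in\triangle^K,\ \|u\|_2^2\le\kappa\Big\}.$$
*The converse holds if $p$ is exchangeable. Moreover $\lambda_*(\kappa)\le\kappa$, with equality when $1/\kappa$ is an integer, and*
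$$\lambda_*(\kappa)=\frac1{1+\sqrt{2-2\kappa}}\qquad\text{for }\kappa\ge\tfrac12 .$$

*(c) If $p$ has a Dirichlet distribution in (b), then $\Delta_N=0$ for all $N$ if and only if $\lambda\le1/K$.*

The original DIS model has $\lambda=1$. By (b), it can be imitated only if $\kappa=1$, that is, only if every user follows a single ranking. Without guessing, two comparisons on four different items therefore expose any mixed membership.

Guessing changes this. Take $K=10$ and total Dirichlet concentration $0.1$, the values used by DIS, with equal mean weights. Then $\kappa=101/110$, and the thresholds are as follows.

*Table 2: Largest $\lambda$ at which the population can be imitated, as $Q\to\infty$.*

| Comparisons per user | $N=1$ | $N=2$ | Every fixed $N$ |
|---|---|---|---|
| Threshold | $1$ | $0.712$ | $0.1$ |

For example, suppose these users guess 30% of the time and each answers two disjoint comparisons. Even infinitely many of them are indistinguishable from a population in which nobody guesses and nobody switches.

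The thresholds are sharp, but the constants in Definition 1 and Theorem 2 are far too large for practical use. We have not optimized the exponent $1/21$. The test also takes the rankings and the prior as given.

---

# SUPPLEMENTARY MATERIAL

We write $\operatorname{sv}_i(X)$ for the $i$-th largest singular value, taken to be zero beyond the dimension, and $\|X\|_*$ for the sum of the singular values. We use two standard facts. Passing to a submatrix does not increase singular values, and Weyl's inequality holds:
$$\operatorname{sv}_{a+b+1}(X+Y)\le\operatorname{sv}_{a+1}(X)+\operatorname{sv}_{b+1}(Y)\qquad(a,b\ge0).$$

## A Proof of Proposition 1

Let $L^{kl}$ be the term of $L_n$ for the pair $k,l$. By Cauchy–Schwarz, $L^{kl}\ge1$.

(a) The number $q^2L^{kl}$ counts ordered pairs of retained items that share a bin in both rankings. Two distinct items share a bin of a uniform ranking with probability at most $1/n$. Hence $\mathbb E\,q^2L^{kl}\le nq+q^2$. Markov's inequality for $L^{kl}-1$ gives
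$$\Pr(L_n>2)\le K^2n/q\le2K^2n^2/Q\to0 .$$
Since $K^9\le Q^{3/7}$ and $3/7<0.44$, Definition 1 holds for large $Q$ whenever $L_n\le2$.

(b) Fix $n$, and let $c$ be the copula density of coordinates $k$ and $l$. By the law of large numbers and the convergence of sample quantiles,
$$L^{kl}\to n^2\sum_D\Big(\int_Dc\Big)^2\le\int c^2\quad\text{almost surely},$$
where $D$ runs over the $n\times n$ grid of squares in $[0,1]^2$. For Gaussian coordinates with correlation $\rho$, we have $\int c^2=1/(1-\rho^2)<\infty$. ∎

## B Proof of Theorem 1

### B.1 Outline

We cut the utility axis into $r$ cells of equal average probability. The utility law of each bin splits into a heavy part, carried by cells to which it gives large probability, and a light part. We first show that the heavy masses of the $K$ rankings sum to little more than one. We then show that ranking $k$ needs heavy mass close to $\sqrt{|\theta_k|}$.

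### B.2 Useful propositions

For families $\alpha=(\alpha_s)$ and $\beta=(\beta_t)$ of finite atomless nonnegative measures on $\mathbb R$, let $H(\alpha,\beta)$ be the matrix $(h(\alpha_s,\beta_t))$.

**Proposition 2.** *Let $\alpha_s$ have mass $w_s$, and let $c=\sum_sw_s^2$. Then*
$$\operatorname{sv}_i(H(\alpha,\alpha))\le\frac{2c}{\pi(2\lceil i/2\rceil-1)} .$$
*In particular, $\operatorname{sv}_{i+1}(H(\alpha,\alpha))\le2c/(\pi i)$ for $i\ge1$.*

*Proof.* Discard measures of mass zero. Put $\omega=\sum_sw_s\alpha_s$ and $f_s=d\alpha_s/d\omega$. Then $\omega$ has mass $c$, and $\sum_sw_sf_s=1$ almost everywhere. By Cauchy–Schwarz,
$$\int\Big(\sum_sa_sf_s\Big)^2d\omega\le\int\Big(\sum_s\frac{a_s^2f_s}{w_s}\Big)\Big(\sum_sw_sf_s\Big)d\omega=\sum_sa_s^2 .$$
So $T:a\mapsto\sum_sa_sf_s$ is a contraction into $L^2(\omega)$. We have $H(\alpha,\alpha)=T^*\mathcal HT$, where $\mathcal H$ has kernel $\operatorname{sgn}(x-y)$ on $L^2(\omega)$.

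Since $\omega$ is atomless, its distribution function identifies $\mathcal H$ with the operator having the same kernel on $L^2[0,c]$. For odd integers $u$, the functions $e^{\mathrm i\pi ux/c}$ form an orthogonal basis of this space. Direct integration shows that they are eigenfunctions, with eigenvalues $2c/(\mathrm i\pi u)$. Multiplying by contractions does not increase singular values. ∎

**Proposition 3.** *Let $\alpha,\beta$ be families of $m\le n$ measures. Partition $\mathbb R$ into at most $r$ intervals, and let $a,b$ be the matrices of the masses that the measures give to these intervals. Then $H(\alpha,\beta)=F+Y$, where*
$$\operatorname{rank}F\le r,\qquad\|Y\|_*\le\Lambda\|a\|_F\|b\|_F,\qquad\Lambda:=3\log(en).$$

*Proof.* First suppose there is one interval, and take $F=0$. By homogeneity, assume $\|a\|_F=\|b\|_F=1$. Apply Proposition 2 to the union of the two families, for which $c=2$. Its submatrix $H(\alpha,\beta)$ has $\operatorname{sv}_i\le8/(\pi i)\le3/i$. Summing over $i\le m$ gives $\|H(\alpha,\beta)\|_*\le\Lambda$.

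In general, number the intervals from left to right. Pairs of points in different intervals contribute $F=aDb^\top$, where $D_{uv}=\operatorname{sgn}(u-v)$. This has rank at most $r$. By the first case, pairs of points in interval $u$ contribute a matrix of nuclear norm at most $\Lambda\|a_{\cdot u}\|_2\|b_{\cdot u}\|_2$. Sum over $u$ and apply Cauchy–Schwarz. ∎

**Proposition 4.** *The matrix $G_m=(\operatorname{sgn}(t-s))_{s,t\le m}$ satisfies $\operatorname{sv}_i(G_m)\ge\frac2\pi\big(\frac mi-1\big)$ for all $i\ge1$.*

*Proof.* If $z^m=-1$, then $(z^s)_s$ is an eigenvector with eigenvalue $(1+z)/(1-z)$. The matrix is normal, so for $i\le m$,
$$\operatorname{sv}_i(G_m)=\cot\frac{\pi(2\lceil i/2\rceil-1)}{2m}\ge\cot\frac{\pi i}{2m}.$$
Now use $x\cot x\ge\cos x\ge1-2x/\pi$ on $(0,\pi/2]$. For $i>m$ the claimed bound is negative. ∎

### B.3 Reduction and parameters

Suppose, for a contradiction, that $A_{ij}=h(\nu_i,\nu_j)$ and $\|C_k(A-A_\theta)\|\le\delta$ for all $k$.

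For $0\le c\le1$, the matrix $cA$ is also a utility matrix. To see this, map $\mathbb R$ increasingly into $(0,1)$. Let each item keep its mapped law with probability $\sqrt c$, and be uniform on $(1,2)$ otherwise. Scaling $A$ and $\theta$ together, we may therefore assume
$$\sum_k\sqrt{|\theta_k|}=1+\varepsilon,\qquad\text{so that }\|\theta\|_1\le4 .$$

Write $L=L_n$ and set
$$\gamma=\frac\varepsilon{20},\qquad\tau=\Big(\frac{\gamma^2}{2\Lambda K}\Big)^2,\qquad r=\Big\lceil\frac{LK^4}{\gamma^2\tau^2}\Big\rceil,$$
$$R=(K+2)r,\qquad J=\Big\lceil\frac{R+2}\gamma\Big\rceil,\qquad m=\lceil\gamma n\rceil .$$
Then $\delta=\gamma/(2K^2)$ and $J\le4Kr/\gamma\le68LK^9\Lambda^4\gamma^{-11}$. With $c_0=68\cdot3^4\cdot20^{13}$, Definition 1 gives $J\le\gamma^2n$. Consequently,
$$r\le n,\qquad J/m\le\gamma,\qquad J/(J+R+2)\ge1-\gamma. \tag{1}$$

### B.4 The heavy masses share one unit of probability

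Let $\nu_{k,s}$ be the average of the $\nu_i$ over $i\in I_{k,s}$. By bilinearity, $C_k(A)_{st}=h(\nu_{k,s},\nu_{k,t})$.

Partition $\mathbb R$ into $r$ intervals, called *cells*, each of probability $1/r$ under the average law of the retained items. Call a cell $B$ *heavy for $(k,s)$* if $\nu_{k,s}(B)>\tau$. Write
$$\nu_{k,s}=\alpha_{k,s}+\beta_{k,s},$$
where $\alpha_{k,s}$ is the restriction to the heavy cells. Let $w_{k,s}$ be the mass of $\alpha_{k,s}$.

**Lemma 2.** $\displaystyle\sum_k\frac1n\sum_sw_{k,s}\le1+\gamma$.

*Proof.* Choose a retained item uniformly and draw its utility. Let $T_k$ be its bin in ranking $k$. Let $\mathcal E_k$ be the event that the utility lies in a cell that is heavy for $(k,T_k)$. Then $\Pr(\mathcal E_k)=n^{-1}\sum_sw_{k,s}$.

Each cell $B$ satisfies $\sum_s\nu_{k,s}(B)=n/r$, so it is heavy for at most $n/(r\tau)$ bins of ranking $k$. For $k\neq l$, the event $\mathcal E_k\cap\mathcal E_l$ thus forces $(T_k,T_l)$ into a fixed set of size at most
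$$r\Big(\frac n{r\tau}\Big)^2=\frac{n^2}{r\tau^2}.$$
By the definition of $L$, we have $\sum_{s,t}\Pr(T_k=s,T_l=t)^2\le L/n^2$. Cauchy–Schwarz gives
$$\Pr(\mathcal E_k\cap\mathcal E_l)\le\frac1\tau\sqrt{\frac Lr}\le\frac\gamma{K^2}.$$
Finally, $\sum_k\Pr(\mathcal E_k)\le1+\sum_{k<l}\Pr(\mathcal E_k\cap\mathcal E_l)$. ∎

For each $k$, let $D_k$ consist of the $m$ bins with the smallest $w_{k,s}$, and let $x_k=\max_{s\in D_k}w_{k,s}$. At least $n-m+1\ge(1-\gamma)n$ bins have $w_{k,s}\ge x_k$. Hence
$$\sum_kx_k\le\frac{1+\gamma}{1-\gamma}. \tag{2}$$

### B.5 Each ranking needs heavy mass close to $\sqrt{|\theta_k|}$

**Lemma 3.** *For every $k$, $(1-2\gamma)\sqrt{|\theta_k|}\le(1+\gamma)x_k+2\gamma/K$.*

*Proof.* Fix $k$, write $x=x_k$, and restrict all matrices and families to the bins in $D_k$. The matrix $C_k(S^k)$ restricts to $G_m$. Therefore
$$\theta_kG_m=H(\alpha,\alpha)+\big[H(\alpha,\beta)+H(\beta,\alpha)+H(\beta,\beta)\big]-\sum_{l\ne k}\theta_lC_k(S^l)+E,$$
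where $\|E\|\le\delta$. We bound the terms in turn.

*Heavy part.* By Proposition 2, $X=H(\alpha,\alpha)$ satisfies
$$\operatorname{sv}_{i+1}(X)\le\frac{2mx^2}{\pi i}\qquad(i\ge1). \tag{3}$$

*Terms with a light part.* The matrices of cell masses of $\alpha$ and $\beta$ satisfy $\|a\|_F\le x\sqrt m$ and $\|b\|_F\le\sqrt{m\tau}$. By Proposition 3, the bracket is a matrix of rank at most $3r$ plus one of nuclear norm at most $\Lambda m(2x\sqrt\tau+\tau)$.

*Other rankings.* For $l\ne k$, represent $S^l$ by uniform laws on disjoint intervals ordered by $\sigma^l$. Then $C_k(S^l)=H(\xi,\xi)$, where $\xi_s$ is the average of these laws over $I_{k,s}$.

Group the bins of ranking $l$ into at most $r$ consecutive runs, each of at most $2n/r$ bins. Partition $\mathbb R$ into the corresponding intervals. By Cauchy–Schwarz, the mass matrix of $\xi$ has squared Frobenius norm at most
$$\frac{2n}r\sum_{s,t}\frac{|I_{k,s}\cap I_{l,t}|^2}{q^2}\le\frac{2nL}r .$$
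Apply Proposition 3 and $\|\theta\|_1\le4$. The sum over $l\ne k$ is a matrix of rank at most $(K-1)r$ plus one of nuclear norm at most $8\Lambda nL/r$. This is at most $\Lambda m\tau$, because $n\le m/\gamma$ and $r\ge8L/(\gamma\tau)$.

*Combining the terms.* We have obtained $\theta_kG_m=X+Y+F+E$ with $\operatorname{rank}F\le R$. Putting $y=\gamma(x+1/K)$, we also have
$$\|Y\|_*\le2\Lambda m(x\sqrt\tau+\tau)\le m\Big(\frac{\gamma^2x}K+\frac{\gamma^2}{2K^2}\Big)\le\frac2\pi my^2 .$$
Thus (3) holds with $Y,y$ in place of $X,x$.

Take $J_1=\lceil Jx/(x+y)\rceil$ and $J_2=\lceil Jy/(x+y)\rceil$, so that $J_1+J_2\le J+1$. If $x=0$, then $X=0$ and its term below vanishes. Weyl's inequality gives
$$\operatorname{sv}_{J+R+2}(\theta_kG_m)\le\operatorname{sv}_{J_1+1}(X)+\operatorname{sv}_{J_2+1}(Y)+\delta\le\frac{2m(x+y)^2}{\pi J}+\delta .$$
Bound the left side below by Proposition 4, and multiply by $\pi J/(2m)$. This yields
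$$|\theta_k|\Big(\frac J{J+R+2}-\frac Jm\Big)\le(x+y)^2+\frac{\pi\delta J}{2m}.$$
By (1), $(1-2\gamma)|\theta_k|\le(x+y)^2+\gamma^2/K^2$. Taking square roots gives $(1-2\gamma)\sqrt{|\theta_k|}\le x+y+\gamma/K$, which is the claim. ∎

### B.6 Conclusion of the proof

Sum Lemma 3 over $k$ and use (2). Since $\gamma\le1/20$,
$$(1-2\gamma)(1+\varepsilon)\le\frac{(1+\gamma)^2}{1-\gamma}+2\gamma\le1+6\gamma .$$
The left side is at least $1+\varepsilon-4\gamma=1+16\gamma$. This contradiction proves Theorem 1. ∎

## C Proof of Theorem 2

**Part (a).** Given the pairs, the probability of a list of answers from a user with matrix $A_\theta$ is a product of $N$ factors $(1\pm(A_\theta)_{ij})/2$. This is a polynomial in $\theta$ of degree at most $N$. Replacing the prior by a measure $\pi$ on $\Omega$ with the same moments therefore leaves the data distribution unchanged. By Lemma 1, the new population is a utility population.

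Now let each of its users draw all $Q$ utilities once and keep the resulting ranking. This population is consistent. If no item repeats, each utility is used at most once, so the data distribution is again unchanged.

**Part (b).** *Bounds on the statistics.* The zero matrix is a utility matrix, obtained by taking all laws equal. If $\|\theta\|_1=4$, then $\sum_k\sqrt{|\theta_k|}\ge2\ge1+\varepsilon$, and Theorem 1 gives $\|C(A_\theta)\|_2>\delta$. By homogeneity, the vectors $C(S^k)$ are linearly independent, and
$$\|\hat\theta(z)\|_1\le4\|z\|_2/\delta .$$
Since $q\ge Q/(2n)$, every encoded answer satisfies
$$\|Z\|_2\le\sqrt K\,Q^2/q^2\le4\sqrt K\,n^2=\delta\Gamma/4 .$$
Hence $\|\hat\theta(Z)\|_1\le\Gamma$, and all the statistics of Algorithm 1 lie in $[-1,1]$.

*Their means.* Under the uniform design, a user with matrix $A$ produces independent $Z_1,\dots,Z_N$ with mean $C(A)$. Write $\vartheta=\hat\theta(C(A))$, so that $\|\vartheta\|_1\le\Gamma$. Then
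$$\mathbb E[\psi_0\mid A]=\frac{16\|\Pi C(A)\|_2^2}{(\delta\Gamma)^2},\qquad\mathbb E[\psi_g\mid A]=\Gamma^{-N}g(\vartheta).$$
Under the topic model, the means are therefore $0$ and $\Gamma^{-N}\mathbb Eg(\theta)$.

Fix a utility population, with expectation $\mathbb E'$. Let $2t$ be the largest difference between the two means of any of these statistics. We claim that $t\ge\zeta$.

*Rounding to $\Omega$.* Call a user *good* if $\|\Pi C(A)\|_2\le\delta$. Markov's inequality and $\mathbb E'\psi_0\le2t$ show that a user fails to be good with probability at most $t\Gamma^2/8$.

For a good user, $\|C(A-A_\vartheta)\|_2\le\delta$, so Theorem 1 gives $\vartheta/(1+\varepsilon)^2\in\Omega$. Let $\theta'$ be this vector for good users, and zero for the others. For a monomial $g$ of degree $1,\dots,N$, the difference $|g(\vartheta)-g(\theta')|$ is at most $(1+\varepsilon)^{2N}-1$ for good users. It is at most $\Gamma^N$ for the others.

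Taking $\pi$ to be the law of $\theta'$, we obtain
$$\Delta_N\le(1+\varepsilon)^{2N}-1+2t\Gamma^N+t\Gamma^{N+2}/8\le(1+\varepsilon)^{2N}-1+t\Gamma^{N+2}.$$
Thus $t\ge\zeta$.

*Consequences.* The statistics lie in $[-1,1]$, so the total variation distance is at least $t$. The distance under the uniform design exceeds that under the matching design by at most the probability of a repeated item, which is at most $2N^2/Q$.

There are $\binom{K+N}N$ statistics. By Hoeffding's inequality, for the stated $M$ all their averages are at distance less than $\zeta$ from their means, with probability at least $1-\eta$. On this event Algorithm 1 accepts under the topic model. It rejects under the utility population, because some mean has moved by at least $2\zeta$. ∎

## D Proofs of the corollaries

**Corollary 1.** For (a), choose $\varepsilon$ with $(1+\varepsilon)^{2N}\le1+\Delta_N/2$. Then choose a fixed $n$ for which the rankings are $(n,\varepsilon)$-spread for all large $Q$, and apply Theorem 2(b).

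For (b), the first claim is Theorem 2(a). The consistent population given there is within total variation $2N^2/Q$ of the topic model for one user, and within $2MN^2/Q$ for $M$ users. A test with both errors at most $1/3$ requires this distance to be at least $1/3$.

For the upper bound, consider users whose first two pairs are $\{i,j\}$ and $\{i,l\}$ with $j\ne l$. This happens with probability $(4+o(1))/Q$. Multiply the two answers, coding "$i$ wins" as $+1$ and "$i$ loses" as $-1$. For a consistent user the product has mean $1/3$, since it is negative exactly when $i$ is the middle item of the three. This is the triad count of Kendall and Babington Smith (1940). For a topic user the mean is
$$\frac{\|A_\theta\mathbf 1\|_2^2-\|A_\theta\|_F^2}{Q(Q-1)(Q-2)}\le\frac{\lambda^2(Q+1)}{3(Q-2)},$$
because $\|S^k\mathbf 1\|_2^2=Q(Q^2-1)/3$. The gap between the means is bounded below for large $Q$, so a constant number of such users suffices. ∎

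**Corollary 2.** (a) For $\theta\in\Omega$, put $a=\sum_k|\theta_k|$ and $b=\sum_{k\ne l}\sqrt{|\theta_k\theta_l|}$. Then $a+b\le1$, and $\sqrt{|\theta_k\theta_l|}\le a/2$ for $k\neq l$. Hence
$$\sum_{k\ne l}|\theta_k\theta_l|\le ab/2\le1/8 .$$
Integrate against a moment-matching measure $\pi$. Equality holds at $\theta=(\frac14,\frac14,0,\dots,0)$.

(b) Let $\pi$ on $\Omega$ match the first two moments. Under $\pi$, the coordinate sum has mean $\lambda$ and variance zero. Some $\theta\in\Omega$ therefore has coordinate sum $\lambda$ and $\|\theta\|_2^2\le\lambda^2\kappa$.

Let $u\in\triangle^K$ be the normalized positive part of this $\theta$. The positive part has mass at least $\lambda$, so $\lambda u_k\le|\theta_k|$ for all $k$. It follows that $\|u\|_2^2\le\kappa$ and $\lambda u\in\Omega$. Thus $\lambda\le\lambda_*(\kappa)$.

Conversely, let $\lambda\le\lambda_*(\kappa)$, and let $u$ attain the maximum. Both $\lambda u$ and $\lambda e_1$ lie in $\Omega$. Mix them so that the mean squared Euclidean norm is $\lambda^2\kappa$, and permute the coordinates uniformly. For an exchangeable law with coordinate sum $\lambda$, this mean determines all moments of order at most two. Hence $\Delta_2=0$.

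For the explicit values, Hölder's inequality gives $\big(\sum_k\sqrt{u_k}\big)^2\|u\|_2^2\ge1$, with equality when $u$ is uniform on its support. Also,
$$\Big(\sum_k\sqrt{u_k}\Big)^2\ge1+2\Big(\sum_{k<l}u_ku_l\Big)^{1/2}=1+\sqrt{2-2\|u\|_2^2},$$
with equality when $u$ has at most two nonzero entries. Such a vector with $\|u\|_2^2=\kappa$ exists for every $\kappa\in[1/2,1]$.

(c) Suppose $\Delta_N=0$ for all $N$. A weak limit of the matching measures is supported on $\Omega$ and has all the moments of the prior. Compactly supported measures are determined by their moments, so the prior is supported on $\Omega$. The converse is immediate. A Dirichlet law has full support in $\triangle^K$, and the maximum of $\sum_k\sqrt{\lambda p_k}$ over $\triangle^K$ is $\sqrt{\lambda K}$. ∎

The entry for $N=1$ in Table 2 holds because the convex hull of $\Omega$ is the unit ball of $\ell_1$.
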